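# A Short Proof of Finite-Sample Near-Optimality for Tensor Roadmaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dayan, Solovey, Pavone, and Halperin specified finite sample sets and connection radii for which the tensor roadmap of a team of holonomic robots, each with configuration space $[0,1]^d$, contains a motion costing at most $1+\varepsilon$ times the best motion of a prescribed clearance. We give a short, self-contained proof of their theorem with the same samples, radii, and stretch. Each robot waits until its reference trajectory is half a clearance away, and then hops to a sample near that trajectory. Convexity rules out collisions, and a telescoping sum bounds the length. We use the two properties of clearance that the original proof uses: it is also measured from the boundary of the cube, and two robots can each move by half their clearance without colliding. The second is automatic for translating robots, and the theorem fails if either is omitted. In the same setting, changing where the hops land reduces the sufficient number of samples per robot from order $\varepsilon^{-d}$ to order $\varepsilon^{-d/2}$ as $\varepsilon\to0$, for fixed dimension and clearance.

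## I. Introduction

Several planners for multi-robot motion planning (MRMP) build a roadmap for each robot and search the product of these graphs, called the *tensor roadmap* (TR). Such a planner can only be as good as the best collision-free path in the TR. It is therefore important to know how many samples guarantee that this path is nearly optimal.

Dayan, Solovey, Pavone, and Halperin [1, Theorem 4] gave an explicit answer. This paper provides a simpler proof of their result.

**Related work.** Janson, Ichter, and Pavone [2] analyzed probabilistic roadmaps (PRM) built on deterministic samples. Tsao, Solovey, and Pavone [3] derived finite-sample guarantees for a single robot from covers of the configuration space. Their method places evenly spaced waypoints on a reference trajectory and replaces each waypoint by a nearby sample.

For several robots, Dobson et al. [4] and Shome et al. [5] proved asymptotic optimality of the TR. They approximate each robot's trajectory separately and then coordinate the resulting paths by timestamps. The proof in [1], which is the closest to ours, combines this coordination with the waypoint method and a sample set called the staggered grid. Panasoff and Solovey [6] later related that grid to the lattice $D_d^*$ and found more economical lattices for a single robot, using the guarantee of [3] as a lemma. We know of no other proof of the multi-robot theorem of [1].

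Two of our tools come from other areas. Updating a stored position only when its error reaches a threshold is a standard way to track moving objects [7], [8]. Charging the length of an edge to the decrease in distance to a target is the usual analysis of Yao graphs and $\Theta$-graphs [9]. Here the target moves.

**Contribution.** We prove the theorem of [1] by applying one threshold rule to all the robots at once. The rule requires neither a prior subdivision of the trajectories nor a separate coordination stage. Apart from a three-line covering estimate, the proof uses no auxiliary lemma.

The setting is that of [1]: holonomic robots with configuration space $[0,1]^d$, for any number of robots, any stretch, and possibly unequal clearances. The original proof relies on two properties of clearance without listing them as hypotheses. Clearance includes the boundary of the cube, and it allows two robots to move by half their clearances simultaneously. We state these as (A1) and (A2) and assume nothing further.

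Under the same assumptions, we also show that the grid spacing can be multiplied by $\sqrt{1+1/\varepsilon}$ with no change in the radii or the guarantee.

Section II covers roadmaps and the staggered grid. Section III states and proves the main theorem, and Section IV gives the improved sample bound. Section V lists open questions. The appendix shows that neither (A1) nor (A2) can be omitted.

## II. Sampling distributions for a single robot

This section recalls the single-robot constructions of [1] and proves the one fact about them that we need.

### A. Roadmaps and sample sets

A robot has configuration space $[0,1]^d$, where $d\ge2$, and free space $\mathcal C^f\subseteq[0,1]^d$. A trajectory is a continuous map $\sigma:[0,1]\to\mathcal C^f$, and $\|\sigma\|$ is its Euclidean length. We write $B_h(p)$ for the closed ball of radius $h$ about $p$.

Fix a start $x^s$, a goal $x^g$, a finite sample set $\mathcal X$, and a radius $r>0$. The vertices of the *PRM graph* are the free points of $\mathcal X\cup\{x^s,x^g\}$. Two vertices are adjacent when the segment joining them lies in $\mathcal C^f$ and has length at most $r$.

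### B. The staggered grid

**Definition 1** (Staggered grid [1]). For $\beta>0$ and $0<\gamma\le1/2$, let
$$w=\beta\sqrt{2/d},\qquad n=\left\lceil\frac{1-2\gamma}{2w}\right\rceil .$$
The set $\mathcal X_{\beta,\gamma}$ consists of the points $(\gamma+k_1w,\dots,\gamma+k_dw)$ whose indices $k_j\in\{0,\dots,2n\}$ are all even or all odd.

The grid has $n^d+(n+1)^d$ points. The cube $D_{\beta,\gamma}=[\gamma,\gamma+2nw]^d$ contains both the grid and $[\gamma,1-\gamma]^d$. The next estimate is the computation of [1, Lemma 2], written symmetrically.

**Lemma 1.** Every $x\in D_{\beta,\gamma}$ is within distance $\beta$ of a point of $\mathcal X_{\beta,\gamma}$.

*Proof.* If $n=0$, then $x$ is itself a sample. Otherwise each coordinate $x_j$ lies between two consecutive values $\gamma+kw$ with $0\le k\le 2n$. Call the one with even index $p_j$ and the other $q_j$. Then $p,q\in\mathcal X_{\beta,\gamma}$, and $|x_j-p_j|+|x_j-q_j|=w$ gives
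$$\|x-p\|^2+\|x-q\|^2\le dw^2=2\beta^2 .$$
Hence $p$ or $q$ is within distance $\beta$ of $x$. ∎

## III. Near-optimality of tensor roadmaps

We now define the multi-robot problem and prove the main theorem.

### A. Basics of multi-robot motion planning

Consider $R\ge2$ robots, where robot $i$ has free space $\mathcal C_i^f\subseteq[0,1]^d$. Let $I_i^j(q_j)$ be the set of configurations at which robot $i$ collides with robot $j$ placed at $q_j$. The composite free space $\mathbb C^f$ consists of the tuples $(q_1,\dots,q_R)$ with $q_i\in\mathcal C_i^f$ and $q_i\notin I_i^j(q_j)$ for all $i\ne j$.

A *solution* is a continuous map $\Sigma=(\sigma_1,\dots,\sigma_R):[0,1]\to\mathbb C^f$ from the start $\vec x^{\,s}=(x_1^s,\dots,x_R^s)$ to the goal $\vec x^{\,g}=(x_1^g,\dots,x_R^g)$. Its cost is $\sum_i\|\sigma_i\|$.

### B. Tensor roadmaps

Let $G_i$ be the PRM graph of robot $i$ with samples $\mathcal X_i$ and radius $r_i$. A vertex of the TR is a tuple containing one vertex from each $G_i$. Along an edge of the TR, each robot either stands still or traverses an edge of its own graph. A path in the TR is *collision-free* if the motion it describes stays in $\mathbb C^f$.

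### C. Clearance and completeness

**Definition 2** (Clearance [1]). Let $\vec\delta=(\delta_1,\dots,\delta_R)$ have positive entries. A tuple $(q_1,\dots,q_R)$ is *$\vec\delta$-clear* if, for each $i$, the ball $B_{\delta_i}(q_i)$ misses the forbidden space of robot $i$ and every set $I_i^j(q_j)$ with $j\ne i$. A solution $\Sigma$ is $\vec\delta$-clear if $\Sigma(t)$ is $\vec\delta$-clear for every $t$.

Following [1], we use clearance with these two properties.

- **(A1)** The exterior of the unit cube is forbidden. Thus a $\vec\delta$-clear tuple satisfies $B_{\delta_i}(q_i)\subseteq\mathcal C_i^f$, and in particular $q_i\in[\delta_i,1-\delta_i]^d$.
- **(A2)** If robots $i\neq j$ are displaced from a $\vec\delta$-clear tuple by at most $\delta_i/2$ and $\delta_j/2$ respectively, they do not collide.

In [1], (A1) is used at the start of the proof of Lemma 3, and (A2) is the last step in the proof of Theorem 4. By (A1) we may assume $\delta_i\le1/2$, since otherwise no clear solution exists.

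Property (A2) expresses the triangle inequality for the distance between two robots. It holds for translating robots of any shape. Indeed, suppose $\delta_i\ge\delta_j$ and let the displacements be $a$ and $b$. A collision at $(q_i+a,q_j+b)$ would give one at $(q_i+a-b,q_j)$, which is impossible because $\|a-b\|\le\delta_i$.

**Definition 3** (Completeness [1]). Sample sets $\vec{\mathcal X}$ and radii $\vec r$ are *$(\varepsilon,\vec\delta)$-complete* if, for every problem with a $\vec\delta$-clear solution, the TR has a collision-free path from $\vec x^{\,s}$ to $\vec x^{\,g}$ of cost at most $(1+\varepsilon)\mathrm{OPT}_{\vec\delta}$. Here $\mathrm{OPT}_{\vec\delta}$ is the infimum of the costs of $\vec\delta$-clear solutions.

**Theorem 2** (Dayan, Solovey, Pavone, and Halperin). Assume (A1) and (A2). Let $\varepsilon>0$, and set
$$\omega=\frac{\varepsilon}{2(\varepsilon+2)},\qquad \mathcal X_i=\mathcal X_{\omega\delta_i,\delta_i},\qquad r_i=\frac{\varepsilon+1}{\varepsilon+2}\,\delta_i .$$
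Then $(\vec{\mathcal X},\vec r)$ is $(\varepsilon,\vec\delta)$-complete. More precisely, for every $\vec\delta$-clear solution $\Sigma$, the TR has a collision-free path from $\vec x^{\,s}$ to $\vec x^{\,g}$ on which each robot $i$ travels at most $(1+\varepsilon)\|\sigma_i\|$.

*Proof.* Fix a $\vec\delta$-clear solution $\Sigma$. Put $h_i=\delta_i/2$ and $\beta_i=\omega\delta_i$, so that
$$h_i+\beta_i=r_i=(1+\varepsilon)(h_i-\beta_i).\tag{1}$$

Place the robots at their starts and let a clock $t$ run from $0$ to $1$. The *lag* of robot $i$ is the distance from its current position to $\sigma_i(t)$. The robots stand still except for the following straight-line *hops*, during which the clock is stopped.

> (a) Whenever the lag of robot $i$ reaches $h_i$ at a time $t<1$, the robot hops to a point of $\mathcal X_i$ within distance $\beta_i$ of $\sigma_i(t)$.
>
> (b) At $t=1$, each robot hops to its goal $\sigma_i(1)$.

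Hops due at the same time are made in any order. The sample in (a) exists by (A1) and Lemma 1. Between successive hops of type (a) by robot $i$, the point $\sigma_i(t)$ is displaced by at least $h_i-\beta_i>0$. Since $\sigma_i$ is uniformly continuous, there are finitely many hops.

*The hops form a collision-free path.* The lag of robot $i$ never exceeds $h_i$. So a hop at time $t$ begins and ends with the team in the set
$$B_{h_1}(\sigma_1(t))\times\dots\times B_{h_R}(\sigma_R(t)).$$
This set is convex, and it lies in $\mathbb C^f$ by (A1) and (A2). The hop is therefore collision-free. A hop by robot $i$ has length at most $h_i+\beta_i=r_i$, so it is an edge of the TR.

*The path is short.* Define the *gain* of a hop as the amount by which it lowers the robot's lag. A hop of type (a) has length at most $h_i+\beta_i$ and gain at least $h_i-\beta_i$. For a hop of type (b), length and gain are equal. By (1), every hop satisfies
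$$\text{length}\le(1+\varepsilon)\cdot\text{gain}.\tag{2}$$
The lag of robot $i$ starts and ends at $0$, and over a waiting period $[t,t']$ it rises by at most $\|\sigma_i(t')-\sigma_i(t)\|$. Hence the gains of robot $i$ add up to at most $\|\sigma_i\|$, and by (2) it travels at most $(1+\varepsilon)\|\sigma_i\|$.

The cheapest collision-free path from $\vec x^{\,s}$ to $\vec x^{\,g}$ in the finite TR thus costs at most $1+\varepsilon$ times the cost of $\Sigma$. Taking the infimum over $\Sigma$ gives completeness. ∎

Because the bound holds for each robot separately, it also covers the other costs considered in [1], such as the maximum trajectory length.

### D. Comparison with the previous proof

We keep three ingredients from [1]: the covering estimate, the allowance of half a clearance per robot, and the idea of moving one robot at a time. The difference lies in what triggers a move.

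In [1], each reference trajectory is first cut into steps of a fixed chord length. A lemma with six conclusions then controls the sampled path. Its proof includes an orthogonal-projection argument for obstacle avoidance and a separate treatment of the first and last edges. Finally, the timestamps of all robots are merged, and the errors of the moving robot and of the waiting robots are estimated separately.

Here a move is triggered by the error itself. The error bound then holds by construction for every robot at every time, and one convex set handles obstacles and other robots together. The length bound follows from (2) without counting edges. The constants are explained as well, since $\omega$ and $r_i$ are exactly the solutions of (1).

The six-part lemma also serves the separate single-robot theorem of [1], which has different constants. We neither use nor reprove that theorem.

## IV. Fewer samples by the same argument

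This section is independent of the proof of Theorem 2 in the sense that nothing above relies on it. We show that the same rule works on a coarser grid.

Inequality (2) does not require a hop to land near $\sigma_i(t)$. If the robot aims short of that point, a sideways sampling error affects length and gain only to second order. This permits errors of order $\sqrt\varepsilon$, a scale familiar from Euclidean Steiner spanners [10].

**Theorem 3.** Under (A1) and (A2), Theorem 2 remains true, with the same radii, when $\omega$ is replaced by
$$\omega^*=\frac{\sqrt{\varepsilon(\varepsilon+1)}}{2(\varepsilon+2)}=\omega\sqrt{1+1/\varepsilon}.$$

*Proof.* Write $\lambda=1+\varepsilon$ and omit the robot index. Then
$$h=\frac\delta2,\qquad \beta=\omega^*\delta=\frac{\sqrt{\lambda\varepsilon}}{1+\lambda}\,h,\qquad r=\frac{2\lambda}{1+\lambda}\,h .$$
We change only the destination in rule (a). When a robot at $v$ is at distance $h$ from $p=\sigma(t)$, it hops to a sample $z$ within distance $\beta$ of
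$$m=\frac{v+\lambda p}{1+\lambda}.$$
The point $v$ is a sample or the start, so $v$ and $p$ both lie in the cube $D_{\beta,\delta}$. Hence $m$ does too, and $z$ exists by Lemma 1.

Let $a=\|z-v\|$ be the length of the hop and $b=\|z-p\|$ the new lag. We have $\|m-v\|=\lambda h/(1+\lambda)$ and $\|m-p\|=h/(1+\lambda)$. Since $\sqrt{\lambda\varepsilon}<\lambda$, the triangle inequality gives
$$a\le\frac{\lambda+\sqrt{\lambda\varepsilon}}{1+\lambda}\,h<r,\qquad b\le\frac{1+\sqrt{\lambda\varepsilon}}{1+\lambda}\,h<h .$$
So each such hop fits within the connection radius and lowers the lag by at least a fixed positive amount. As before, the hops are finite in number and form a collision-free path in the TR.

It remains to check (2), which reads $a\le\lambda(h-b)$. Expand $a^2$ and $b^2$ about $m$. The cross terms cancel because $(m-v)+\lambda(m-p)=0$, leaving Stewart's identity
$$a^2+\lambda b^2=(1+\lambda)\|z-m\|^2+\frac{\lambda h^2}{1+\lambda}.$$
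By the Cauchy–Schwarz inequality,
$$(a+\lambda b)^2\le(1+\lambda)(a^2+\lambda b^2)\le\lambda\varepsilon h^2+\lambda h^2=\lambda^2h^2 .$$
This proves (2), and the length bound follows as in Theorem 2. ∎

For fixed $d$ and $\delta_i<1/2$, the grid of Theorem 2 has $\Theta(\varepsilon^{-d})$ points as $\varepsilon\to0$, while that of Theorem 3 has $\Theta(\varepsilon^{-d/2})$. Table I gives exact sizes computed from Definition 1.

| | $\varepsilon=1$ | $\varepsilon=0.5$ | $\varepsilon=0.25$ | $\varepsilon=0.1$ |
|---|---|---|---|---|
| Theorem 2 | 1201 | 3281 | 10513 | 56785 |
| Theorem 3 | 613 | 1201 | 2245 | 5305 |

*Table I. Samples per robot for $d=2$ and $\delta_i=0.1$.*

## V. Discussion and future work

Under (A1) and (A2), near-optimality of the TR follows from keeping every lag within half the clearance and paying for each hop with the lag it removes. The proof of Theorem 2 uses the grid only through Lemma 1. It therefore applies to any finite sets $\mathcal X_i$ that cover $[\delta_i,1-\delta_i]^d$ to within $\omega\delta_i$, including suitably scaled finite portions of the lattices in [6].

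We do not know whether the exponent $d/2$ of Theorem 3 is optimal. In addition, the paths constructed here move one robot at a time, so the argument bounds distance traveled rather than completion time. It would be interesting to find an equally simple rule that also controls completion time under speed limits.

## Appendix

Two examples show that Theorem 2 is false if (A1) or (A2) is omitted. Both have $R=d=2$, $\delta_1=\delta_2=0.1$, any $\varepsilon>0$, and no obstacles inside the square. The prescribed radii satisfy $r_i<0.1$.

*Without (A1).* Take two point robots. Robot 2 rests at $(1,1)$ while robot 1 moves straight from $(0,0)$ to $(1,0)$. This solution is $\vec\delta$-clear if the boundary is ignored. Every sample has both coordinates at least $0.1$, so the start of robot 1 is isolated in $G_1$. The TR therefore contains no solution.

*Without (A2).* Choose $y_1\in(0.2,0.3)$ and $y_2\in(0.7,0.8)$ that are not coordinates of any sample, and let $\sigma_i(t)=(0.2+0.6t,\;y_i)$. Define a symmetric collision relation as follows. Two configurations do not collide exactly when, for some $t$ and some ordering $\{i,j\}=\{1,2\}$, one equals $\sigma_i(t)$ and the other lies in $B_{0.1}(\sigma_j(t))$. Then $(\sigma_1,\sigma_2)$ is $\vec\delta$-clear, with the boundary counted as in (A1).

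At a collision-free vertex of the TR, some robot stands at a point $\sigma_i(t)$. This point is not a sample, so it is a start or a goal, and $t\in\{0,1\}$. The first coordinates of the two robots are therefore both at most $0.3$ or both at least $0.7$. No edge joins these two classes of vertices, so the TR contains no collision-free path from start to goal.
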